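\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\D}{\mathcal{D}_d}
\newcommand{\F}{\mathcal{F}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Semi-Definite Programming for clustering at fine resolution:
the integrality gap and the role of the bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the Gu\'edon--Vershynin program with Gaussian affinity on
$n$ Gaussian mixture observations in $\R^d$, when its mass parameter satisfies
$n\ll\lambda\ll n^2$. The optimal value divided by $\lambda$ converges to the
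value of a Fourier extremal problem which does not depend on the mixture. We
solve this problem up to a factor polynomial in $d$: the value is $e^{-dT(a)}$,
where $a$ is the normalized inverse squared bandwidth and
$T(a)=\frac1\pi\int_0^a\frac{\arctan t}{t}\dd t$. The value of the best
partition is obtained with the same precision. It is exponentially smaller for
every $a$, and the exact exponent of the integrality gap follows. Finally, a
solution computed with one bandwidth is optimal for any other, up to a factor
$\exp(O(\log^2d))$.
\end{abstract}

\section{Introduction}

\subsection{Motivations}

Many clustering methods begin by estimating the cluster matrix, whose entry
$(i,j)$ is one or zero according to whether observations $i$ and $j$ are in the
same group. Chr\'etien, Dombry and Faivre \cite{CDF} estimate it by applying
the Semi-Definite Program (SDP) of Gu\'edon and Vershynin \cite{GV} to a
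Gaussian affinity matrix, and they embed the data using the eigenvectors of the
solution. The user supplies two numbers: the bandwidth $h_0$ of the affinity
and the sum $\lambda$ of the entries of the solution.

\smallskip

The guarantees in \cite{CDF} concern the value $\lambda_0=\sum_kn_k^2$ given by
the true cluster sizes. For $\lambda<\lambda_0$, Remark 1 of \cite{CDF}
describes the solution as an estimate of a subgraph of the cluster graph, and
leaves this subgraph unspecified. Small values of $\lambda$ arise when one
scans the parameter for model selection, or when one wants a finer summary of
the data than the mixture components. The program is then asked to divide
Gaussian clouds which have no natural division.

\smallskip

Our question is the following. \emph{When $\lambda$ is far below $\lambda_0$,
does the program behave like an optimal partition into small clusters, and how
much does the answer depend on the bandwidth?}

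\subsection{Recent advances in clustering and in Fourier optimization}

The recovery of planted clusters by Semi-Definite Programming is now well
understood. Yan and Sarkar \cite{YS} proved consistency for a kernel
relaxation. Fei and Chen \cite{FC} and Giraud and Verzelen \cite{GiV} obtained
exponentially small error rates, and Chen and Yang \cite{CY} found the exact
recovery threshold. In these works the program is tuned to the planted
partition. The work closest to our question is that of Tepper, Sengupta and
Chklovskii \cite{TSC} on the $K$-means relaxation. They observed that on
manifolds it returns overlapping neighbourhoods rather than clusters, and for
equally spaced points on a circle they rewrote it as a linear program in the
Fourier basis. We know of no earlier determination of the value or of the
integrality gap in the regime considered here.

\smallskip

Our limit problem concerns nonnegative functions with nonnegative Fourier
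transform. It is a relative of the problems of Wiener, Tur\'an and Delsarte,
see Gorbachev and Tikhonov \cite{GT}. OpenAI \cite[Chapter 1]{OAI} recently
found the exponential rate of the Cohn--Elkies sphere packing bound and showed
that the sign uncertainty radii are $(1/\pi+o(1))\sqrt d$; see also Edwin
\cite{Ed}. We borrow the general strategy of \cite{OAI}: bound an analytic
transform by a harmonic majorant, then build an almost extremal function and
control its sign by the saddle point method. The transform in \cite{OAI} is the
Mellin transform. We instead continue the objective analytically in the
bandwidth. Gaussians with an imaginary parameter also appear in \cite{BCE}.

\subsection{The Gaussian Cluster Model at fine resolution}

As in \cite{CDF}, the observations $x_1,\ldots,x_n\in\R^d$ are independent, and
$n_k$ of them have distribution $\mathcal N(\mu_k,\Sigma_k)$, $1\le k\le K$.
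The dimension, the means and the invertible covariance matrices are fixed, and
$n_k/n\to\alpha_k$ as $n\to\infty$. We denote by $p_k$ the component densities
and put $p=\sum_k\alpha_kp_k$. The words \emph{with high probability} always
refer to $n\to\infty$ with $d$ fixed.

The smallest feasible mass is $n$, and $\lambda_0$ is of order $n^2$. We treat
the whole intermediate range
\begin{equation}\label{eq:regime}
 \lambda/n\to\infty,\qquad \lambda/n^2\to0 .
\end{equation}
The mass defines a length $\varepsilon\to0$, and we measure the bandwidth in
this unit:
\begin{equation}\label{eq:scale}
 \lambda=n^2\varepsilon^d\int p^2,\qquad h_0=\frac{\varepsilon}{\sqrt{\pi a}},
 \qquad a>0\mbox{ fixed}.
\end{equation}
One may think of $\varepsilon^d$ as the volume of the cells that the program is
asked to form. Conditions \eqref{eq:regime} and \eqref{eq:scale} are in force
throughout.

\subsection{Our contribution}

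Firstly, we identify the limit of the SDP value and evaluate it within a
polynomial factor, uniformly in the bandwidth. The main difficulty is to
construct an almost optimal function which is nonnegative everywhere, together
with its Fourier transform. We show that a number of integrations
\emph{independent of the dimension} makes the formal extremizer nonnegative.
This is why the loss is polynomial rather than $e^{o(d)}$. Secondly, we
evaluate the best partition and deduce the exponent of the integrality gap. The
gap persists when overlapping and weighted clusters are allowed. Thirdly, we
prove that every solution of the SDP is almost optimal for the other
bandwidths.

\subsection{Structure of the paper}

Section \ref{sec:main} states the results and Section \ref{sec:proofs} proves
them. Section \ref{sec:formulae} collects formul{\ae} for the exponents. Two
classical theorems used in the proofs are recalled in the Appendix.

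\section{Main results}\label{sec:main}

\subsection{The Semi-Definite Program and the best partition}

Put $G_z(u)=e^{-\pi z|u|^2}$ and $u_{ij}=(x_i-x_j)/\varepsilon$. By
\eqref{eq:scale}, the Gaussian affinity matrix is
\[
 A^{(a)}_{ij}=e^{-(|x_i-x_j|/h_0)^2}=G_a(u_{ij}).
\]
Let $J$ be the $n\times n$ matrix of ones. We call $\langle Z,J\rangle$ the
\emph{mass} of $Z$. The program of \cite[Section 2.2]{CDF} has value
\begin{equation}\label{eq:SDP}
 S_n(a)=\max\big\{\langle A^{(a)},Z\rangle:\ Z\succeq0,\ Z\ge0,\
 \mathrm{diag}(Z)=1_n,\ \langle Z,J\rangle=\lambda\big\}.
\end{equation}
The last constraint may be replaced by $\langle Z,J\rangle\le\lambda$ without
changing the value, since a convex combination with $J$ restores the mass and
decreases no entry.

Let $P_n(a)$ be the maximum of $\langle A^{(a)},Z\rangle$ over the cluster
matrices of mass at most $\lambda$, with any number of clusters. Let $P_n^+(a)$
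be the supremum over the \emph{completely positive} matrices, that is the
finite sums $Z=\sum_ly_ly_l^t$ with $y_l\in[0,\infty)^n$, having entries at
most $1$ and mass at most $\lambda$. These include all averages of such cluster
matrices, as well as soft clusterings.

\subsection{Motivation for the Fourier formulation}

Write $\F W(\xi)=\int W(u)e^{-2\pi i\langle u,\xi\rangle}\dd u$. A matrix
$Z_{ij}=W(u_{ij})$ is nonnegative if $W\ge0$, and positive semi-definite if
$\F W\ge0$. Its mass will turn out to be close to $\lambda\int W$. This
suggests the class $\D$ of continuous integrable functions on $\R^d$ such that
\[
 W\ge0,\qquad \F W\ge0,\qquad W(0)\le1,\qquad \int W\le1,
\]
and the extremal problem
\[
 V_d(a)=\sup_{W\in\D}E_W(a),\qquad E_W(z)=\int W(u)\,G_z(u)\dd u .
\]
If $W\in\D$, then $\F W$ is integrable with integral $W(0)$, and Fourier
inversion holds. Hence $W$ is even, $W\le1$, and the convex set $\D$ is
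invariant under $\F$.

Let $\HH=\{\re z>0\}$, and for $\delta>0$ let
$\gamma_\delta=\delta^{-d/2}G_{1/\delta}$, a probability density with
$\F\gamma_\delta=G_\delta$. For $z\in\HH$ and any integrable $W$, we have
\begin{equation}\label{eq:gauss}
 G_z*\gamma_\delta=(1+\delta z)^{-d/2}\,G_{z/(1+\delta z)},\qquad
 E_{\F W}(z)=z^{-d/2}E_W(1/z).
\end{equation}

\subsection{Main results}

Let $c=c(a)\in(0,1)$ be the solution of $c/(1-c^2)=a/e$, and define
\[
 T(a)=\frac1\pi\int_0^a\frac{\arctan t}{t}\dd t,\qquad
 Q(a)=\frac{c}{1+c}-\frac12\log(1-c^2).
\]

\begin{theorem}\label{th:value}
There is an absolute constant $C$ such that, for every $d\ge1$ and every $a>0$,
with high probability,
\begin{align}
 (2d)^{-C}\,e^{-dT(a)}&\le\frac{S_n(a)}{\lambda}\le2\,e^{-dT(a)},\label{eq:S}\\
 (Cd)^{-1}\,e^{-dQ(a)}&\le\frac{P_n(a)}{\lambda}\le\frac{P_n^+(a)}{\lambda}
 \le2\,e^{-dQ(a)}.\label{eq:P}
\end{align}
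Moreover, $Q(a)>T(a)$ for every $a>0$.
\end{theorem}

Dividing \eqref{eq:S} by \eqref{eq:P} gives the integrality gap.

\begin{corollary}
With high probability,
\[
 \log\frac{S_n(a)}{P_n(a)}=d\,\big(Q(a)-T(a)\big)+O(\log 2d),
\]
with an absolute implied constant. The same holds for $P_n^+(a)$. In
particular, if $d\ge d_0(a)$, then with high probability no solution of
\eqref{eq:SDP} is completely positive.
\end{corollary}

The next result answers the second part of our question.

\begin{theorem}\label{th:univ}
Let $a,b>0$. There is a constant $C(a,b)$ such that, for every $d\ge2$, with
high probability every solution $\widehat Z$ of \eqref{eq:SDP} for the
parameter $a$ satisfies
\[
 \langle A^{(b)},\widehat Z\rangle\ge e^{-C(a,b)\log^2d}\,S_n(b).
\]
\end{theorem}

Thus a solution computed with the parameter $a$, and evaluated with the
parameter $b$, beats by an exponential factor the best partition designed
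for $b$.

\begin{remark}
The proofs use only that the densities $p_k$ are bounded. The results therefore
hold for any such mixture. The distribution enters only through the
normalization $\int p^2$ in \eqref{eq:scale}.
\end{remark}

Both theorems rest on the following two propositions.

\begin{proposition}\label{pr:limit}
For every $d\ge1$ and $a>0$, $S_n(a)/\lambda\to V_d(a)$ in probability.
\end{proposition}

For a nonzero $W\in\D$, define the \emph{deficit}
$\Delta_W(a)=-\log E_W(a)-dT(a)$.

\begin{proposition}\label{pr:fourier}
Let $d\ge1$.
\begin{itemize}
\item[(i)] Every $W\in\D$ satisfies $E_W(a)\le e^{-dT(a)}$ for all $a>0$.
\item[(ii)] For $a,b>0$ there is a constant $C_1(a,b)$ such that every nonzero
$W\in\D$ satisfies
\[
 \Delta_W(b)\le1+C_1(a,b)\,\Delta_W(a)\log 2d .
\]
\item[(iii)] There is $W\in\D$ such that $E_W(a)\ge(2d)^{-4000}e^{-dT(a)}$ for
all $a>0$.
\end{itemize}
\end{proposition}

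\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{pr:limit}}

The randomness of the data is used only through the next lemma.

\begin{lemma}\label{le:pairs}
If $w\ge0$ is bounded and integrable, then
$\lambda^{-1}\sum_{i,j}w(u_{ij})\to\int w$ in probability.
\end{lemma}

\begin{proof}
The diagonal contributes $nw(0)/\lambda\to0$. If $i\ne j$ belong to components
$k$ and $l$, then $x_i-x_j$ has a bounded continuous density $q_{kl}$ with
$q_{kl}(0)=\int p_kp_l$, and
\[
 \mathrm E\,w(u_{ij})=\varepsilon^d\int w(u)\,q_{kl}(\varepsilon u)\dd u .
\]
By dominated convergence and \eqref{eq:scale}, the normalized sum has mean
tending to $\int w$. The conditional expectation of $w(u_{ij})$ given $x_i$, or
given $x_j$, is uniformly $O(\varepsilon^d)$. In the variance of the sum, pairs
sharing one index thus contribute $O(n^3\varepsilon^{2d})$, pairs sharing both
contribute $O(n^2\varepsilon^d)$, and disjoint pairs contribute nothing. After
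division by $\lambda^2$, the variance is $O(1/n+1/\lambda)$.
\end{proof}

We now pass from matrices to functions. Write $\check f(u)=f(-u)$.

\begin{lemma}\label{le:smooth}
Fix $a,b,\zeta>0$. With high probability the following holds. For every
$Z\succeq0$ with entries in $[0,1]$ and mass at most $\lambda$, there is
$W\in\D$ such that
\[
 \big|E_W(t)-\lambda^{-1}\langle A^{(t)},Z\rangle\big|\le\zeta,
 \qquad t\in\{a,b\}.
\]
If $Z$ is completely positive, $W$ can be taken to be a finite sum
$\sum_lf_l*\check f_l$ with nonnegative $f_l\in L^1\cap L^2$.
\end{lemma}

\begin{proof}
Choose $\delta$ such that $\|G_t*\gamma_\delta-G_t\|_\infty\le\zeta/2$ for
$t\in\{a,b\}$. By Lemma \ref{le:pairs}, the event
$\lambda^{-1}\sum_{i,j}\gamma_\delta(u_{ij})\le1+\zeta/2$ has high probability.
On this event, the function
\[
 W_Z(u)=\frac1\lambda\sum_{i,j}Z_{ij}\,\gamma_\delta(u-u_{ij})\ge0
\]
satisfies $W_Z(0)\le1+\zeta/2$ and $\int W_Z\le1$. Since $Z\succeq0$,
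\[
 \F W_Z(\xi)=\frac{G_\delta(\xi)}{\lambda}\sum_{i,j}Z_{ij}\,
 e^{-2\pi i\langle x_i-x_j,\xi\rangle/\varepsilon}\ge0 .
\]
Furthermore
$E_{W_Z}(t)=\lambda^{-1}\sum_{i,j}Z_{ij}(G_t*\gamma_\delta)(u_{ij})$ lies in
$[0,1]$ and is within $\zeta/2$ of $\lambda^{-1}\langle A^{(t)},Z\rangle$. Hence
$W=W_Z/(1+\zeta/2)$ is suitable. If $Z=\sum_ly_ly_l^t$, take
$f_l(u)=(\lambda(1+\zeta/2))^{-1/2}\sum_iy_l(i)\,
\gamma_{\delta/2}(u-x_i/\varepsilon)$.
\end{proof}

Feasible matrices in \eqref{eq:SDP} have entries in $[0,1]$, so Lemma
\ref{le:smooth} gives $S_n(a)/\lambda\le V_d(a)+\zeta$ with high probability.
Conversely, let $W\in\D$ and $0<\theta<1$, and put
\[
 Z=\theta\,\big(W(u_{ij})\big)_{i,j}+\big(1-\theta W(0)\big)I_n .
\]
This matrix is nonnegative, has unit diagonal, and is positive semi-definite by
Fourier inversion. By Lemma \ref{le:pairs}, its mass is at most $\lambda$ with
high probability, and $\lambda^{-1}\langle A^{(a)},Z\rangle\to\theta E_W(a)$ in
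probability. Since $\zeta$, $\theta$ and $W$ are arbitrary, the proposition
follows. \qed

\subsection{Proof of Proposition \ref{pr:fourier}}

We proceed in five steps.

\subsubsection{Step 1}
We continue $T$ to the half-plane $\HH$, where it is holomorphic with
\begin{equation}\label{eq:Tprime}
 T'(z)=\frac{\arctan z}{\pi z}=\frac1\pi\int_0^1\frac{\dd t}{1+t^2z^2}.
\end{equation}
On the positive axis, $0<T'\le1/\pi$ and $T''\le0$. If $z\in\HH$ and
$\im z\ge0$, then $\im z^2\ge0$, so that
\begin{equation}\label{eq:pick}
 \im T'(z)\le0 .
\end{equation}
Since $\partial_y\re T(x+iy)=-\im T'(x+iy)$, the even function
$y\mapsto\re T(x+iy)$ is nondecreasing in $|y|$. In particular $\re T>0$ on
$\HH$. Integrating the identity $\arctan z+\arctan(1/z)=\pi/2$ against
$\mathrm dz/(\pi z)$ from $z=1$ gives
\begin{equation}\label{eq:inv}
 T(z)=T(1/z)+\tfrac12\log z .
\end{equation}
For $|z|\le1$ we have $\pi T(z)=\sum_{j\ge0}(-1)^jz^{2j+1}/(2j+1)^2$. This
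series converges uniformly and is purely imaginary on the imaginary axis.
Together with \eqref{eq:inv}, it shows that $T$ extends continuously to
$\overline\HH$, with
\begin{equation}\label{eq:bdry}
 \re T(iy)=\tfrac12\log\max(1,|y|),
\end{equation}
and that $\re T(z)-\frac12\log\max(1,|z|)$ is bounded on $\overline\HH$.

\subsubsection{Step 2}
We prove (i). Let $W\in\D$ be nonzero. The function $E_W$ is holomorphic on
$\HH$ and continuous on $\overline\HH$. We have $|E_W|\le\int W\le1$, and
likewise $|E_{\F W}|\le1$. By \eqref{eq:gauss} and continuity,
\[
 |E_W(z)|\le\max(1,|z|)^{-d/2},\qquad z\in\overline\HH .
\]
By Step 1, the subharmonic function
\[
 s_W(z)=\log|E_W(z)|+d\,\re T(z)
\]
is bounded above on $\HH$, and by \eqref{eq:bdry} it is nonpositive on the
imaginary axis. Theorem \ref{th:max} gives $s_W\le0$ on $\HH$, which contains
(i).

\subsubsection{Step 3}
We prove (ii). Put $M=\Delta_W(b)-1$; we may assume $M>0$. Let $I=[b,b+1/d]$.
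Since $E_W$ decreases on the positive axis and $T'\le1$, we have $s_W\le-M$ on
$I$. Consider the Green potential
\[
 U(z)=d\int_I\log\Big|\frac{z+t}{z-t}\Big|\dd t .
\]
It is harmonic on $\HH\setminus I$ and tends to zero on the imaginary axis. For
$t\in I$ we have $|z+t|/|z-t|\le1+2(b+1)/|\re z-t|$, and therefore
\[
 U(z)\le d\int_{|\tau|\le1/(2d)}\log\frac{2b+3}{|\tau|}\dd\tau
 =\log(2b+3)+1+\log 2d=:U_* .
\]
The function $s_W+MU/U_*$ is subharmonic and bounded above on $\HH\setminus I$.
It is nonpositive on $I$, and its upper limit is nonpositive at every finite
boundary point of $\HH\setminus I$. By Theorem \ref{th:max} it is nonpositive on
$\HH$. At $z=a$ this reads
\[
 M\,U(a)\le U_*\,\Delta_W(a).
\]
Finally $U(a)\ge\inf_{b\le t\le b+1}\log\frac{a+t}{|a-t|}>0$, a bound which
does not depend on $d$. This proves (ii).

\subsubsection{Step 4}
Equality in (i) would require $E_W=e^{-dT}$. Now $E_W$ is the Laplace transform
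of a positive measure, and there is no reason for $e^{-dT}$ to be one. We show
that division by a fixed power of $z$ is enough to obtain positivity.

\begin{lemma}\label{le:pos}
Let $\kappa=2000$. For every $\beta\ge0$, the function
$\Phi(z)=z^{-\kappa}e^{-\beta T(z)}$ is the Laplace transform on $\HH$ of a
nonnegative function on $(0,\infty)$.
\end{lemma}

\begin{proof}
We have $|\Phi(z)|\le|z|^{-\kappa}$. The integral
\[
 g(s)=\frac1{2\pi}\int_\R e^{s(x+iy)}\,\Phi(x+iy)\dd y
\]
is therefore continuous in $s$, and independent of $x>0$ by Cauchy's theorem.
It is real by symmetry. Letting $x\to\infty$ shows that $g(s)=0$ for $s\le0$.
Since $g(s)=O(e^{sx})$ for each $x>0$, Fourier inversion gives
$\Phi(z)=\int_0^\infty e^{-sz}g(s)\dd s$ on $\HH$. It remains to prove that
$g(s)>0$ for a given $s>0$.

\smallskip
\emph{Choice of the contour.} Let $L(z)=-\kappa\log z-\beta T(z)$. On the
positive axis, $-L'$ tends to $\infty$ at $0$ and to $0$ at $\infty$. We can
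thus choose $x>0$ with $L'(x)=-s$. Then
\[
 \Lambda(w):=L(x+xw)-L(x)+sxw=\sum_{j\ge2}\ell_jw^j,\qquad|w|<1,
\]
with real coefficients, and
\[
 v:=2\ell_2=\kappa-\beta x^2T''(x)\ge\kappa .
\]
The number $g(s)$ is a positive multiple of $\int_\R\psi$, where
\[
 \psi(t)=e^{isxt}\,\Phi(x+ixt)/\Phi(x),
\]
and $\psi(t)=e^{\Lambda(it)}$ for $|t|<1$.

\smallskip
\emph{All coefficients are controlled by $v$.} By \eqref{eq:pick},
$\im\Lambda'\ge0$ on the upper half of the unit disc. We apply Rogosinski's
argument for typically real functions \cite{Ro}. For $0<r<1$,
\[
 j\ell_jr^{j-1}=\frac2\pi\int_0^\pi\im\Lambda'(re^{i\theta})\,
 \sin\big((j-1)\theta\big)\dd\theta .
\]
Since $|\sin((j-1)\theta)|\le(j-1)\sin\theta$ on $[0,\pi]$, comparison with the
case $j=2$ gives $j|\ell_j|r^{j-1}\le(j-1)vr$. Letting $r\to1$, we obtain
\begin{equation}\label{eq:coef}
 |\ell_j|\le v,\qquad j\ge2 .
\end{equation}

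\smallskip
\emph{The central part.} For $|t|\le1/8$, \eqref{eq:coef} yields
$\Lambda(it)=-vt^2/2+R(t)$ with $|R(t)|\le2v|t|^3\le vt^2/4$. Using
$|e^R-1|\le|R|e^{|R|}$, we get
\[
 \int_{|t|\le1/8}\big|\psi(t)-e^{-vt^2/2}\big|\dd t
 \le\int_\R2v|t|^3e^{-vt^2/4}\dd t=\frac{32}v .
\]
We also get $|\psi(1/8)|\le e^{-v/256}$.

\smallskip
\emph{The tails.} We have
$\int_{|t|>1/8}e^{-vt^2/2}\dd t\le\int_\R8|t|e^{-vt^2/2}\dd t=16/v$. By Step 1,
\[
 (1+t^2)\,|\psi(t)|=(1+t^2)^{1-\kappa/2}\,e^{-\beta(\re T(x+ixt)-T(x))}
\]
is even and nonincreasing in $|t|$. Hence
$\int_{|t|>1/8}|\psi|\le\frac{65}{64}\pi e^{-v/256}\le4e^{-v/256}$.

\smallskip
Altogether,
\[
 \sqrt v\int_\R\psi\ \ge\ \sqrt{2\pi}-\frac{48}{\sqrt v}-4\sqrt v\,e^{-v/256}.
\]
For $v\ge2000$ the two subtracted terms are decreasing, and they are at most
$1.1$ and $0.1$ respectively. Thus $g(s)>0$.
\end{proof}

\subsubsection{Step 5}
We prove (iii). If $\F W=W$, then \eqref{eq:gauss} and \eqref{eq:inv} show that
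$E_W(a)e^{dT(a)}$ is invariant under $a\mapsto1/a$. It is therefore enough to
find such a $W\in\D$ satisfying the bound for $a\le1$. If $d<4\kappa$, the
function $W=G_1$ works, because $E_W(a)=(1+a)^{-d/2}\ge2^{-2\kappa}$.

Let $d\ge4\kappa$ and take $\beta=d-4\kappa$ in Lemma \ref{le:pos}. With this
choice, \eqref{eq:inv} gives
\begin{equation}\label{eq:Phi}
 \Phi(z)=z^{-d/2}\,\Phi(1/z).
\end{equation}
Let $\nu$ be the positive rotation invariant measure on $\R^d$ whose image
under $u\mapsto\pi|u|^2$ is $g(s)\dd s$. Then $\int G_z\dd\nu=\Phi(z)$. This
measure has infinite mass, so we truncate and smooth it. Put $\eta=1/d$ and
\[
 W_1=(G_\eta\,\nu)*\gamma_\eta,\qquad W_2=G_\eta\cdot(\nu*\gamma_\eta).
\]
Both functions are radial and nonnegative. Since $G_\eta\nu$ is a finite
measure, $W_1$ is continuous and integrable. By \eqref{eq:gauss}, for $z>0$,
\begin{align*}
 E_{W_1}(z)&=(1+\eta z)^{-d/2}\,\Phi\Big(\eta+\frac z{1+\eta z}\Big),\\
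 E_{W_2}(z)&=\big(1+\eta(z+\eta)\big)^{-d/2}\,
 \Phi\Big(\frac{z+\eta}{1+\eta(z+\eta)}\Big).
\end{align*}
Using \eqref{eq:gauss} again, and then \eqref{eq:Phi},
\[
 E_{\F W_1}(z)=(z+\eta)^{-d/2}\,\Phi\Big(\eta+\frac1{z+\eta}\Big)=E_{W_2}(z).
\]
For a radial function, $E_W$ is a Laplace transform in the variable $\pi|u|^2$.
By uniqueness of the Laplace transform, $\F W_1=W_2$ almost everywhere. Hence
$\F W_1\ge0$.

The function $\Phi$ decreases on the positive axis. With \eqref{eq:Phi}, this
gives
\[
 \int W_1=\Phi(\eta)\le d^\kappa,\qquad
 W_1(0)=\eta^{-d/2}\Phi(\eta+1/\eta)\le\eta^{-d/2}\Phi(1/\eta)
 =\Phi(\eta)\le d^\kappa .
\]
Consequently $W=(W_1+\F W_1)/(2d^\kappa)$ belongs to $\D$, and $\F W=W$. For
$a\le1$, since $T'\le1/\pi$,
\[
 E_{W_1}(a)\ge e^{-1/2}\,\Phi(a+1/d)
 \ge e^{-1/2}\,2^{-\kappa}\,e^{-1/\pi}\,e^{-dT(a)} .
\]
It follows that
$E_W(a)\ge\frac16(2d)^{-\kappa}e^{-dT(a)}\ge(2d)^{-2\kappa}e^{-dT(a)}$. \qed

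\subsection{Proof of Theorem \ref{th:value}}

The bounds \eqref{eq:S} follow from Proposition \ref{pr:limit} and parts (i)
and (iii) of Proposition \ref{pr:fourier}. The rest takes four steps.

\subsubsection{Step 1}
We prove the upper bound in \eqref{eq:P}. Let $(X,Y)$ be a centered Gaussian
pair in which $X$ and $Y$ have covariance $I_d/(2\pi e)$ and cross-covariance
$cI_d/(2\pi e)$, where $c=c(a)$. Each has density
$\phi(u)=e^{d/2-\pi e|u|^2}$. Their joint density is
\begin{multline*}
 e^d(1-c^2)^{-d/2}\exp\Big(-\frac{\pi ec}{1-c^2}|u-u'|^2
 -\frac{\pi e}{1+c}\big(|u|^2+|u'|^2\big)\Big)\\
 =e^{dQ(a)}\,G_a(u-u')\,\big(\phi(u)\phi(u')\big)^{1/(1+c)} .
\end{multline*}
Let $f\ge0$ belong to $L^1\cap L^2$ and put $\tilde f=f\phi^{-1/(1+c)}$. Then
\begin{equation}\label{eq:change}
 E_{f*\check f}(a)=\iint f(u)f(u')\,G_a(u-u')\dd u\dd u'
 =e^{-dQ(a)}\,\mathrm E\big[\tilde f(X)\tilde f(Y)\big],
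\end{equation}
and $\mathrm E\,\tilde f(X)^{1+c}=\int f^{1+c}$. We apply Theorem
\ref{th:nelson}, followed by H\"older's inequality and the
arithmetic-geometric mean inequality. With $\theta=(1-c)/(1+c)$, we obtain
\begin{equation}\label{eq:hyper}
 E_{f*\check f}(a)\le e^{-dQ(a)}\|f\|_{1+c}^2
 \le e^{-dQ(a)}\big(\theta\|f\|_1^2+(1-\theta)\|f\|_2^2\big).
\end{equation}
If $W=\sum_lf_l*\check f_l\in\D$ with $f_l\ge0$, then
$\sum_l\|f_l\|_1^2=\int W\le1$ and $\sum_l\|f_l\|_2^2=W(0)\le1$. Summing
\eqref{eq:hyper} gives $E_W(a)\le e^{-dQ(a)}$. We conclude by Lemma
\ref{le:smooth} with $\zeta=e^{-dQ(a)}$.

\subsubsection{Step 2}
Let $B$ be the centered ball of volume one and $W_B=1_B*1_B\in\D$. We show
that, for an absolute constant $c_0>0$ and all $a>0$,
\begin{equation}\label{eq:ball}
 \frac{c_0}d\,e^{-dQ(a)}\le E_{W_B}(a)\le e^{-dQ(a)} .
\end{equation}
The upper bound is \eqref{eq:hyper}. The set $\{\phi\ge1\}$ is a centered ball
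of volume at most one, so $B$ contains the shell
\[
 \Omega=\{1\le\phi\le\sqrt e\}=\{d-1\le2\pi e|u|^2\le d\}.
\]
For $f=1_B$ we have $\tilde f\ge e^{-1/2}$ on $\Omega$. As $c>0$, the vectors
$X$ and $Y$ can be realized as conditionally independent and identically
distributed given a common Gaussian summand. Jensen's inequality then gives
\[
 \mathrm P(X\in\Omega,\,Y\in\Omega)\ge\mathrm P(X\in\Omega)^2
 =\mathrm P(d-1\le\chi_d^2\le d)^2 .
\]
By Stirling's formula, the right-hand side is at least a constant multiple of
$1/d$. The lower bound now follows from \eqref{eq:change}.

\subsubsection{Step 3}
We prove the lower bound in \eqref{eq:P} by the classical method of carving out
random balls, see e.g. \cite{CCGGP}. Take a Poisson process of unit intensity
on $\R^d\times(0,\infty)$, independent of the data, the last coordinate being
time. Attach $i$ to the earliest Poisson point located in $x_i/\varepsilon+B$,
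and let $Z$ be the resulting cluster matrix. Then $Z_{ij}=1$ exactly when the
earliest point in the union of the two balls lies in their intersection.
Writing $\mathrm E'$ for expectation given the data,
\[
 \mathrm E'Z_{ij}=\frac{W_B(u_{ij})}{2-W_B(u_{ij})}
 \in\big[\tfrac12W_B(u_{ij}),\,W_B(u_{ij})\big].
\]
Put $\omega=E_{W_B}(a)$. By Lemma \ref{le:pairs}, with high probability
$\mathrm E'\langle Z,J\rangle\le2\lambda$ and
$\mathrm E'\langle A^{(a)},Z\rangle\ge\omega\lambda/3$. On this event some
partition, of mass $N$ say, satisfies
\[
 \langle A^{(a)},Z\rangle\ge\frac\omega9\,(\lambda+N).
\]

It remains to reduce the mass to $\lambda$. Let
$m=\lceil2N/\lambda\rceil\le2(\lambda+N)/\lambda$. Split each cluster
$\mathcal C$ uniformly at random into $m$ parts, possibly empty, whose sizes
differ by at most one. The new mass is at most
\[
 \sum_{\mathcal C}|\mathcal C|\Big(\frac{|\mathcal C|}m+1\Big)
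 \le\frac\lambda2+n\le\lambda
\]
for large $n$. The squared sizes of the parts of $\mathcal C$ sum to at least
$|\mathcal C|^2/m$, so two elements of $\mathcal C$ stay together with
probability at least $1/m-1/|\mathcal C|$. Since $0\le A^{(a)}_{ij}\le1$, the
expected value of the new partition is at least
\[
 \frac1m\langle A^{(a)},Z\rangle-n\ge\frac{\omega\lambda}{18}-n .
\]
Hence $P_n(a)\ge\omega\lambda/20$ with high probability, and we conclude by
\eqref{eq:ball}.

\subsubsection{Step 4}
We prove that $Q>T$. Suppose that $Q(a)\le T(a)$ for some $a$. By
\eqref{eq:ball}, $\Delta_{W_B}(a)=O(\log d)$ as $d\to\infty$. For every $b>0$,
\eqref{eq:ball} and Proposition \ref{pr:fourier}(ii) then give
\[
 d\,\big(Q(b)-T(b)\big)\le\Delta_{W_B}(b)=O(\log^2d).
\]
Thus $Q(b)\le T(b)$ for all $b>0$. But $Q(b)\sim b/e$ and $T(b)\sim b/\pi$ as
$b\to0$. This contradicts $e<\pi$. \qed

\subsection{Proof of Theorem \ref{th:univ}}

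Fix $d\ge2$ and put
\[
 \Delta_*=1+4001\,C_1(a,b)\,(\log2d)^2,\qquad
 \zeta=\min\Big(\tfrac14V_d(a),\ \tfrac12e^{-dT(b)-\Delta_*}\Big).
\]
With high probability, the conclusion of Lemma \ref{le:smooth} holds,
$S_n(a)\ge\lambda(V_d(a)-\zeta)$, and $S_n(b)\le2\lambda e^{-dT(b)}$. On this
event, let $\widehat Z$ be any solution for the parameter $a$, and let $W$ be
given by Lemma \ref{le:smooth}. Then $E_W(a)\ge V_d(a)/2$. By Proposition
\ref{pr:fourier}(iii), $\Delta_W(a)\le4001\log2d$, and by Proposition
\ref{pr:fourier}(ii), $\Delta_W(b)\le\Delta_*$. Therefore
\[
 \langle A^{(b)},\widehat Z\rangle\ge\lambda\big(E_W(b)-\zeta\big)
 \ge\frac\lambda2\,e^{-dT(b)-\Delta_*}\ge\frac14\,e^{-\Delta_*}S_n(b).
\]
Since $d\ge2$, we have $\Delta_*+\log4\le C(a,b)\log^2d$ for a suitable
$C(a,b)$. \qed

\section{Explicit formul{\ae} for the exponents}\label{sec:formulae}

By \eqref{eq:gauss}, the limit program exchanges wide and narrow bandwidths in
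every dimension:
\[
 V_d(a)=a^{-d/2}\,V_d(1/a).
\]
At the fixed point $a=1$, the exponent of the SDP is Catalan's constant divided
by $\pi$. Using $c(a)=(\sqrt{e^2+4a^2}-e)/(2a)$, we find
\[
 T(1)=\frac1\pi\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\approx0.2916,\qquad
 Q(1)\approx0.3041 .
\]
At the two ends of the range, expanding $c(a)$ and using \eqref{eq:inv} gives
\[
 Q(a)-T(a)\sim\Big(\frac1e-\frac1\pi\Big)a\quad(a\to0),\qquad
 Q(a)-T(a)\sim\Big(\frac e8-\frac1\pi\Big)\frac1a\quad(a\to\infty).
\]

\begin{remark}
Let $W\in\D$ have integral one. Since $\pi a|u|^2\ge1-G_a(u)$, letting $a\to0$
in Proposition \ref{pr:fourier}(i) gives
\[
 \int|u|^2\,W(u)\dd u\ge\frac d{\pi^2}
\]
for every $d$. The radius $\sqrt d/\pi$ is the one found in \cite{OAI} for the
sign uncertainty principle.
\end{remark}

\section{Conclusions}

We have determined the value of the program of \cite{CDF} when its mass
parameter lies between the orders $n$ and $n^2$. In high dimension the program
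does not imitate a partition. It scores exponentially more than any hard or soft
clustering of the same mass, at the exact rate $Q(a)-T(a)$. Its solution keeps
this advantage when the bandwidth is changed.

These statements are asymptotic. The sample size tends to infinity before the
dimension, the rate $Q-T$ is small, and the power $4000$ has not been optimized.
The true polynomial order of $V_d(a)e^{dT(a)}$ remains open, as does the
behaviour of the program when $d$ is comparable to $\log n$.

\appendix

\section{The hypercontractive inequality}

We use Nelson's theorem \cite{Ne} in the following form.

\begin{theorem}\label{th:nelson}
Let $(X,Y)$ be a centered Gaussian pair in $\R^d\times\R^d$ in which $X$ and
$Y$ have covariance $\sigma^2I_d$ and cross-covariance $c\sigma^2I_d$, with
$0<c<1$. For every measurable $f\ge0$,
\[
 \mathrm E\big[f(X)f(Y)\big]\le\big(\mathrm E\,f(X)^{1+c}\big)^{2/(1+c)} .
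\]
\end{theorem}

\section{The maximum principle}

The next statement is a special case of the extended maximum principle, see
\cite[Section 3.6]{Ra}.

\begin{theorem}\label{th:max}
Let $s$ be subharmonic and bounded above on a domain $D\subset\HH$. If
$\limsup_{z\to z_0}s(z)\le0$ at every finite boundary point $z_0$ of $D$, then
$s\le0$ on $D$.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{BCE}
\emph{Beyond Cohn--Elkies}, arXiv:2612.31342 (2026).

\bibitem{CCGGP}
M.~Charikar, C.~Chekuri, A.~Goel, S.~Guha, and S.~Plotkin, \emph{Approximating
a finite metric by a small number of tree metrics}, Proc. 39th IEEE Symposium
on Foundations of Computer Science, 1998, pp.~379--388.

\bibitem{CY}
X.~Chen and Y.~Yang, \emph{Cutoff for exact recovery of Gaussian mixture
models}, arXiv:2001.01194 (2020).

\bibitem{CDF}
S.~Chr\'etien, C.~Dombry, and A.~Faivre, \emph{A Semi-Definite Programming
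approach to low dimensional embedding for unsupervised clustering},
arXiv:1606.09190 (2016).

\bibitem{Ed}
R.~Edwin, \emph{Fourier inequalities and sign uncertainty II},
arXiv:2611.08224 (2026).

\bibitem{FC}
Y.~Fei and Y.~Chen, \emph{Hidden integrality and semi-random robustness of SDP
relaxation for sub-Gaussian mixture model}, arXiv:1803.06510 (2018).

\bibitem{GiV}
C.~Giraud and N.~Verzelen, \emph{Partial recovery bounds for clustering with
the relaxed $K$-means}, Math. Stat. Learn. \textbf{1} (2018), 317--374.

\bibitem{GT}
D.~V. Gorbachev and S.~Yu. Tikhonov, \emph{Wiener's problem for positive
definite functions}, arXiv:1604.01302 (2016).

\bibitem{GV}
O.~Gu\'edon and R.~Vershynin, \emph{Community detection in sparse networks via
Grothendieck's inequality}, Probab. Theory Related Fields \textbf{165} (2016),
1025--1049.

\bibitem{Ne}
E.~Nelson, \emph{The free Markoff field}, J. Funct. Anal. \textbf{12} (1973),
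211--227.

\bibitem{OAI}
OpenAI, \emph{Ten advances in mathematics and theoretical computer science},
2026.

\bibitem{Ra}
T.~Ransford, \emph{Potential theory in the complex plane}, Cambridge University
Press, 1995.

\bibitem{Ro}
W.~Rogosinski, \emph{\"Uber positive harmonische Entwicklungen und
typisch-reelle Potenzreihen}, Math. Z. \textbf{35} (1932), 93--121.

\bibitem{TSC}
M.~Tepper, A.~M. Sengupta, and D.~Chklovskii, \emph{Clustering is
semidefinitely not that hard: Nonnegative SDP for manifold disentangling},
arXiv:1706.06028 (2017).

\bibitem{YS}
B.~Yan and P.~Sarkar, \emph{On robustness of kernel clustering},
arXiv:1606.01869 (2016).

\end{thebibliography}

\end{document}
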